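# Sampling in bursts and the sharp efficiency bound for volatility under microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where a given number of noisy price observations should be placed in order to estimate volatility. The known efficiency bounds, and the one conjectured by Clinet and Potiron (2018) for stochastic sampling, depend on the observation times only through their intensity and carry the constant 8. We show that grouping the observations into equidistant bursts lowers this constant to $3\sqrt6\approx7.348$ at the same intensity. In the Gaussian parametric model no grid does better, at any sample size, and every asymptotically optimal grid consists of such bursts. The proof rests on an exact sum rule. Under stochastic volatility, a local realized kernel with adaptively placed bursts attains the new constant. For deterministic volatility we prove a matching minimax bound over all exogenous schemes and all schemes revised block by block from past data.

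**Keywords:** efficiency bound; integrated volatility; market microstructure noise; optimal design; realized kernels; sum rule

## 1 Introduction

With $n$ prices observed on $[0,1]$ under noise of variance $a_0^2$, volatility can be estimated at the rate $n^{1/4}$. For constant volatility, Gaussian noise and a regular grid, the smallest asymptotic variance (AVAR) is $8a_0\sigma^3$ (Gloter and Jacod, 2001). Reiss (2011) obtained the nonparametric bound $8a_0\int_0^1\sigma_t^3dt$, which Altmeyer and Bibinger (2015) attained under stochastic volatility.

Clinet and Potiron (2018) approach this bound by computing the realized kernel (RK) or the quasi-maximum likelihood estimator (QMLE) on blocks. They also allow $N_n$ random observation times with intensity $n/\alpha_t$. At the rate $N_n^{1/4}$, the AVAR of their local QMLE then tends to

$$8a_0\Big(\int_0^1\alpha_t^{-1}dt\Big)^{1/2}\int_0^1\alpha_t^{1/2}\sigma_t^3\,dt, \tag{1.1}$$

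which they conjecture to be the efficiency bound. The law of the durations does not appear in (1.1). This raises the question studied here: *once the intensity is fixed, does the arrangement of the observation times matter, and which arrangement is best?*

The available lower bounds all give the constant 8. Bibinger et al. (2014) treat smooth transformations of a regular grid. Ogihara (2018) treats random times whose counts obey a law of large numbers on windows much shorter than $n^{-1/2}$. These schemes, like that of Clinet and Potiron, look uniform at the scale $n^{-1/2}$. We show that without this restriction the sharp constant is $3\sqrt6$. Thus (1.1) cannot be extended to all exogenous grids, although we do not contradict it in the model for which it was conjectured.

As an example, take $23{,}400$ observations in a trading day and $a_0^2/\sigma^2=0.001$. Ignoring end effects, one observation per second gives the variance constant 7.96. Seven observations taken together every seven seconds give 7.35. Asymptotically, a regular grid needs $32/27$ times as many observations as the best grid, or 18.5% more. The variance reduction of 8.1% is comparable to the 8–10% that Clinet and Potiron obtain from blocking in their empirical study, and it comes on top of that reduction.

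Clustering has been found useful in other fields. Zhu and Stein (2005) obtain clustered designs numerically for spatial covariance estimation. In particle tracking, Berglund (2010), Michalet and Berglund (2012) and Vestergaard (2016) compare frame rates and periodic illumination patterns. The last of these notes that instantaneous exposure is best when the noise level is known. Evaluating a periodic design is a classical computation. The difficulty lies in bounding the information of *every* design, and we know of no earlier sharp bound. Our argument uses the formula of Thouless (1972) to build a sum rule with nonnegative terms, in the spirit of Killip and Simon (2003). The description of the optimal grids also uses the argument behind the eigenvalue inequality of Krein (1955).

Section 2 solves the parametric problem. Section 3 constructs the design and the estimator under stochastic volatility. Section 4 gives the nonparametric lower bound, and Section 5 concludes. All proofs are in the Appendix.

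## 2 Limitations of regular sampling

In this section $X_t=X_0+\sigma W_t$. We observe $Z_i=X_{t_i}+\epsilon_i$ at deterministic times $0\le t_1\le\dots\le t_n\le1$, with independent $\mathcal N(0,a_0^2)$ noise of known variance. Ties are allowed. The $n-1$ returns have covariance $V+a_0^2A$, where $V=\sigma^2\operatorname{diag}(t_{i+1}-t_i)$ and $A$ is tridiagonal with entries $-1,2,-1$. Their Fisher information about $\sigma^2$ is

$$\mathcal I_n=\frac{F}{2\sigma^4},\qquad F=\operatorname{tr}\big[\big(V(V+a_0^2A)^{-1}\big)^2\big].$$

This is continuous in the times, so ties can be separated at arbitrarily small cost.

Consider $P$ bursts of $k$ simultaneous observations, with spacing $\delta$. Contrasts within a burst are pure noise and are independent of the burst averages. The usual diagonalization on a regular grid, applied to these averages, gives

$$F=\sum_{j=1}^{P-1}S_\nu(\pi j/P)^{-2}, \tag{2.1}$$

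where

$$S_\nu(\omega)=1+\frac{1-\nu^2}{2\nu^2}(1-\cos\omega),\qquad \nu=\Big(1+\frac{4a_0^2}{k\delta\sigma^2}\Big)^{-1/2}.$$

The Fourier coefficients of $S_\nu^{-1}$ are $\nu\big(\frac{1-\nu}{1+\nu}\big)^{|h|}$. Convolving them yields $S_\nu(\omega)^{-2}=f(\nu)\sum_{h\in\mathbb Z}w_h(\nu)e^{ih\omega}$, with

$$f(\nu)=\frac{\nu(1+\nu^2)}2,\qquad w_h(\nu)=\Big(1+\frac{2\nu|h|}{1+\nu^2}\Big)\Big(\frac{1-\nu}{1+\nu}\Big)^{|h|}. \tag{2.2}$$

If $Pk\sim n$, $\delta\sim1/P$ and $\nu$ converges in $(0,1)$, then $F\sim Pf(\nu)$. Equivalently,

$$\mathcal I_n\sim\frac{\sqrt n}{8a_0\sigma^3}\,\phi(\nu),\qquad \phi(\nu)=(1+\nu^2)\sqrt{1-\nu^2}.$$

The regular grid corresponds to $\phi(0)=1$. The maximum is $\phi(1/\sqrt3)=8/(3\sqrt6)$, reached when the number of bursts is asymptotic to

$$m=\frac{\sigma\sqrt n}{\sqrt2\,a_0}.$$

With this choice, the efficient price and the noise contribute equally to the variance of a return between burst averages. Our main result says that no other grid improves on it.

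**Theorem 1** (sharp information bound). *For every $n\ge2$ and every grid,*

$$\mathcal I_n\le\frac{\sqrt n}{3\sqrt6\,a_0\sigma^3}. \tag{2.3}$$

Moreover, bursts are the only way to approach the bound.

**Theorem 2** (shape of optimal grids). *Fix $\sigma$ and $a_0$. Along a sequence of grids, the ratio of the two sides of (2.3) tends to 1 if and only if there are $\eta_n\to0$ and points $y_1<\dots<y_K$, depending on $n$, such that $K/m\to1$ and, for all but $o(m)$ indices $k$,*

$$|m(y_{k+1}-y_k)-1|\le\eta_n,\qquad \#\{i:|t_i-y_k|\le\eta_n/m\}\ge(1-\eta_n)\,n/m. \tag{2.4}$$

## 3 Local estimation

The optimal spacing depends on the unknown volatility. We therefore work on blocks and let each block determine the design of the next.

### 3.1 Model for the observations

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with $\mathcal F=\mathcal F_1$, let

$$dX_t=b_t\,dt+\sigma_t\,dW_t.$$

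The drift is bounded and progressively measurable, and $\sigma$ is positive, adapted and càdlàg. Leverage and volatility jumps are allowed. We assume that $\xi_t=(\sigma_t^2,a_0^2)$ stays in a known compact rectangle $\Xi\subset(0,\infty)^2$. The noise variables, one for each observation, are i.i.d. and independent of $\mathcal F$, with mean zero, variance $a_0^2$ and finite eighth moment.

### 3.2 Definition of the design and of the local RK

Choose positive continuous functions $\alpha$ and $\theta$ on $[0,1]\times\Xi$, and write $\alpha_t=\alpha(t,\xi_t)$ and $\theta_t=\theta(t,\xi_t)$. The target intensity is $n/\alpha_t$ and the target spacing of the bursts is $\theta_t/\sqrt n$. Put

$$\nu_t=\Big(1+\frac{4a_0^2\alpha_t}{\sigma_t^2\theta_t^2}\Big)^{-1/2}.$$

Let $T_i=i/B$, where $B\to\infty$ and $B=o(\sqrt n)$. At the start of block $i$ we hold a pilot value $\widehat\xi_i\in\Xi$, with $\widehat\xi_1$ fixed arbitrarily. Substituting $(T_{i-1},\widehat\xi_i)$ for $(t,\xi_t)$ defines $\widehat\alpha_i,\widehat\theta_i,\widehat\nu_i$. Set

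$$m_i=\Big\lceil\frac{\sqrt n}{B\widehat\theta_i}\Big\rceil,\qquad k_i=\Big\lceil\frac{\sqrt n\,\widehat\theta_i}{\widehat\alpha_i}\Big\rceil,\qquad\delta_i=\frac1{Bm_i}.$$

Take $k_i$ new observations at each time $T_{i-1}+j\delta_i$, $j=0,\dots,m_i$. Let $Y_{i,1},\dots,Y_{i,m_i}$ be the returns between consecutive burst averages. Let $s_i^2$ be the mean of the unbiased sample variances within the bursts. We define

$$K_i=\sum_{j,l=1}^{m_i}w_{j-l}(\widehat\nu_i)Y_{i,j}Y_{i,l}-2\big\{m_i-(m_i-1)w_1(\widehat\nu_i)\big\}\frac{s_i^2}{k_i},\qquad \tilde K=\sum_{i=1}^BK_i.$$

The next pilot $\widehat\xi_{i+1}$ is the projection of $(BK_i,s_i^2)$ on $\Xi$. The weights (2.2) are a discrete form of the kernel $(1+x)e^{-x}$ of Barndorff-Nielsen et al. (2008).

### 3.3 Asymptotic theory

Let $N_n(t)$ count the observations up to time $t$, and let $N_n=N_n(1)$.

**Theorem 3** (CLT for the local RK on bursts). *For each $t$, $N_n(t)/n\to\int_0^t\alpha_s^{-1}ds$ in probability. Furthermore, $\mathcal F$-stably in law,*

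$$N_n^{1/4}\Big(\tilde K-\int_0^1\sigma_t^2dt\Big)\to\mathcal{MN}(0,AVAR),$$

*where $\mathcal{MN}$ denotes a mixed normal law and*

$$AVAR=8a_0\Big(\int_0^1\alpha_t^{-1}dt\Big)^{1/2}\int_0^1\frac{\alpha_t^{1/2}\sigma_t^3}{\phi(\nu_t)}\,dt.$$

**Corollary 4** (AVAR reduction).

*(i) If $\theta_t=a_0\sqrt{2\alpha_t}/\sigma_t$, the weights are the constants $(1+|h|\sqrt3/2)(2-\sqrt3)^{|h|}$, and*

$$AVAR=3\sqrt6\,a_0\Big(\int_0^1\alpha_t^{-1}dt\Big)^{1/2}\int_0^1\alpha_t^{1/2}\sigma_t^3\,dt. \tag{3.1}$$

*(ii) The minimum of (3.1) over intensities is reached at $\alpha_t=\sigma_t^{-2}$ and equals*

$$3\sqrt6\,a_0\Big(\int_0^1\sigma_t^2dt\Big)^{3/2}. \tag{3.2}$$

*(iii) Let $\alpha=1$, and let $\theta$ be a constant with $\theta^2\sigma^2/a^2<2+2\sqrt5$ for all $(\sigma^2,a^2)\in\Xi$. Then the grid is deterministic, and $AVAR<8a_0\int_0^1\sigma_t^3dt$ on every volatility path.*

**Remark 1.** Part (ii) combines bursts with business time sampling (see Oomen, 2006). Clinet and Potiron measure heteroskedasticity by $\rho=\int\sigma^2/(\int\sigma^4)^{1/2}$ and $\kappa=\int\sigma^3/(\int\sigma^4)^{3/4}$. The ratio of (3.2) to the regular-grid bound is $\frac{3\sqrt6}{8}\rho^{3/2}/\kappa$. The gap in their inequality $\rho^{3/2}\le\kappa$ is therefore exactly the gain from choosing the intensity.

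**Remark 2.** Ties are not needed. Theorem 3 still holds if each observation time is moved within its block by at most $n^{-2}$, the moves being fixed at the start of the block.

## 4 Can another sampling scheme do better?

Call a scheme *block-predictable* if there is a deterministic partition $0=T_0<\dots<T_B=1$, with $B=o(\sqrt n)$, such that the following holds. The observations come in batches, the $i$th lying in $[T_{i-1},T_i]$. The size and times of each batch are measurable functions of the earlier batches and of an auxiliary variable. That variable is independent of $(W,\epsilon)$, and its law does not depend on $\sigma$.

The case $B=1$ contains every deterministic grid and every exogenous random grid. The scheme of Section 3 is also block-predictable.

As in Reiss (2011), we state the bound for $X_0=0$, $b=0$, Gaussian noise of known variance and deterministic volatility. Let $\sigma$ be càdlàg and bounded away from zero. For a step function $g$, write $\mathbb E_{n,g}$ for the expectation under the squared volatility $\sigma_t^2\exp(n^{-1/4}g_t)$, and $\psi_n(g)$ for its integral over $[0,1]$.

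**Theorem 5** (local minimax bound). *Consider a block-predictable scheme for which, under $\sigma$, $N_n(t)/n\to\int_0^t\alpha_s^{-1}ds$ in probability for each $t$. Here $\alpha$ is deterministic, with $\alpha$ and $1/\alpha$ bounded. Then every sequence of estimators $\widehat\psi_n$ satisfies*

$$\sup_{g,\;M>0}\ \liminf_{n\to\infty}\ \sup_{|u|\le1}\mathbb E_{n,ug}\Big[M\wedge\sqrt n\big(\widehat\psi_n-\psi_n(ug)\big)^2\Big]\ \ge\ 3\sqrt6\,a_0\int_0^1\alpha_t^{1/2}\sigma_t^3\,dt.$$

*Equality holds for the scheme and estimator of Corollary 4(i).*

Under the normalization $N_n^{1/4}$, this makes (3.1) the efficiency bound for a given intensity, and (3.2) the bound when the intensity is also chosen.

## 5 Conclusion

The arrangement of observation times at the scale $n^{-1/2}$ affects the efficiency of volatility estimation to first order. The best arrangement consists of equal, equidistant bursts, and it replaces the constant 8 by $3\sqrt6$.

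The gain relies on the standard assumption that the noise remains independent at very short lags. The lower bound does not cover times triggered by the latent price, or rules revised on the order of $\sqrt n$ times or more. We have not treated price jumps.

## 6 Appendix: proofs

### 6.1 Simplification of the problem

Put $c=f(1/\sqrt3)=2/(3\sqrt3)$ and $l_i=V_{ii}/a_0^2$. We will prove that

$$F\le c\sqrt{nL/2}\qquad\text{whenever } l_1,\dots,l_{n-1}\ge0,\quad \sum_{i<n}l_i\le L. \tag{6.1}$$

Theorem 1 is the case $L=\sigma^2/a_0^2$. We write $m=\sqrt{nL/2}$, in agreement with Section 2. By continuity we may assume that $l_1,\dots,l_{n-1}$ and $l_n:=L-\sum_{i<n}l_i$ are all positive.

Let $\nabla$ be the $(n-1)\times n$ difference matrix, so that $A=\nabla\nabla^\top$. The tridiagonal matrix

$$H=\nabla^\top\operatorname{diag}(l_1^{-1},\dots,l_{n-1}^{-1})\nabla$$

has eigenvalues $0=\lambda_0<\lambda_1<\dots<\lambda_{n-1}$. The nonzero ones are those of $\operatorname{diag}(l_i^{-1})A$. Hence

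$$F=\sum_{j=1}^{n-1}(1+\lambda_j)^{-2}.$$

Throughout, $C$ is a constant that may change from line to line.

### 6.2 Proof of Theorem 1

**Step 1: closing the grid into a circle.** For $\omega\in[0,2\pi]$, let $H(\omega)$ be the Hermitian matrix with quadratic form

$$v^*Hv+l_n^{-1}|v_n-e^{i\omega}v_1|^2.$$

This is a positive rank-one perturbation of $H$. Its eigenvalues therefore satisfy $\lambda_j\le\lambda_j(\omega)\le\lambda_{j+1}$ for $0\le j\le n-1$, with $\lambda_n=\infty$. Define the finite, compactly supported measure

$$D=\frac1{2\pi}\int_0^{2\pi}\sum_{j=0}^{n-1}\delta_{\lambda_j(\omega)}\,d\omega.$$

Interlacing gives

$$F\le\bar F:=\int(1+\lambda)^{-2}D(d\lambda),\qquad D([0,x])\le\#\{j\ge0:\lambda_j\le x\}. \tag{6.2}$$

The $(1,n)$ cofactor of $H-z$ is $\prod_{i<n}l_i^{-1}$. By the rank-one determinant formula,

$$l_1\cdots l_n\det(H(\omega)-z)=2\Delta(z)-2\cos\omega \tag{6.3}$$

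for a real polynomial $\Delta$ that does not depend on $\omega$. The matrix $H(0)$ is the Laplacian of a cycle with edge weights $1/l_i$. It is singular, so $\Delta(0)=1$. By the matrix-tree theorem, each of its $n$ principal minors of order $n-1$ equals $L/(l_1\cdots l_n)$. Hence $\Delta'(0)=-nL/2$.

For real $y$ we have $\frac1{2\pi}\int_0^{2\pi}\log|2y-2\cos\omega|\,d\omega=\operatorname{arcosh}(|y|\vee1)$. Average the logarithm of the modulus of (6.3) over $\omega$. At $z=0$ this shows that $\log\lambda$ is $D$-integrable. Subtracting the value at $0$ gives, for all real $z$,

$$\gamma(z):=\int\log|1-z/\lambda|\,D(d\lambda)=\operatorname{arcosh}(|\Delta(z)|\vee1)\ge0. \tag{6.4}$$

The two expressions for $\gamma$ yield

$$\frac{d^2}{dx^2}\gamma(-x)\Big|_{x=1}=-\bar F,\qquad \gamma(-x)\sim\sqrt{nLx}\quad(x\downarrow0). \tag{6.5}$$

**Step 2: a Poisson–Jensen formula.** Let $\mu$ be the law of $1-\cos\omega$ for uniform $\omega$, which is the arcsine law on $[0,2]$. Put

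$$\tau(\lambda)=\sqrt{(1-2/\lambda)_+},\qquad G(x,\tau)=2\operatorname{artanh}\Big(\tau\sqrt{x/(x+2)}\Big).$$

We claim that for $x,\lambda>0$,

$$\log(1+x/\lambda)=\int\log|1-s/\lambda|\,\frac{\sqrt{x(x+2)}}{s+x}\,\mu(ds)+G(x,1)-G(x,\tau(\lambda)). \tag{6.6}$$

To check this, set $y=\sqrt{x/(x+2)}$ and $\beta=(1-y)/(1+y)$, so that $1+x=(\beta+\beta^{-1})/2$. Write $1-\lambda=(z+z^{-1})/2$ with $|z|\le1$. For $s=1-\cos\omega$, the weight in (6.6) is the Poisson kernel $(1-\beta^2)/|1-\beta e^{i\omega}|^2$, and

$$|\lambda-s|=\frac{|1-ze^{i\omega}|\,|1-ze^{-i\omega}|}{2|z|},\qquad \lambda+x=\frac{|z-\beta|\,|1-z\beta|}{2\beta|z|}.$$

The Poisson integral of $\log|\lambda-s|$ is thus $2\log|1-z\beta|-\log(2|z|)$. Subtracting it from $\log(\lambda+x)$ leaves

$$-\log\beta+\log\frac{|z-\beta|}{|1-z\beta|}.$$

The first term is $G(x,1)$. If $\lambda\le2$, then $|z|=1$ and the second term vanishes. If $\lambda>2$, then $z=-(1-\tau)/(1+\tau)$ and the second term is $\log\frac{1-\tau y}{1+\tau y}=-G(x,\tau)$. The Poisson kernel has mass one, so (6.6) follows.

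Now integrate (6.6) against $D$. Fubini's theorem applies because $\log|\lambda-s|$ is bounded above and $\log\lambda$ is integrable. We obtain

$$\gamma(-x)=\int\gamma(s)\frac{\sqrt{x(x+2)}}{s+x}\,\mu(ds)+\int\{G(x,1)-G(x,\tau)\}\,dD. \tag{6.7}$$

**Step 3: the sum rule.** Divide (6.7) by $\sqrt{x(x+2)}$ and let $x\downarrow0$. Use (6.5) on the left, monotone convergence in the first integral and uniform convergence in the second. This gives

$$m=\int\frac{\gamma(s)}s\,\mu(ds)+\int(1-\tau)\,dD. \tag{6.8}$$

Next differentiate (6.7) twice at $x=1$. We have

$$\partial_x^2\frac{\sqrt{x(x+2)}}{s+x}\Big|_{x=1}=\frac c2\Big\{-\frac1{1+s}-\frac{12}{(1+s)^2}+\frac{18}{(1+s)^3}\Big\},$$

$$\partial_xG=\frac{2\tau}{\sqrt{x(x+2)}\,\{2+(1-\tau^2)x\}},\qquad \partial_x^2G(1,\tau)=-c\,\frac{\tau(9-5\tau^2)}{(3-\tau^2)^2}.$$

Adding $c$ times (6.8) to the differentiated identity, we find

$$\boxed{\;cm-\bar F=\frac c2\int_0^2\gamma(s)\,\frac{(2-s)(1+6s-s^2)}{s(1+s)^3}\,\mu(ds)+c\int\frac{\tau^3(1-\tau^2)}{(3-\tau^2)^2}\,dD.\;} \tag{6.9}$$

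Both integrands are nonnegative, since $\gamma\ge0$, $0\le s\le2$ and $0\le\tau<1$. Hence $F\le\bar F\le cm$, which is (6.1). ∎

### 6.3 Proof of Theorem 2

**Necessity.** Suppose that $F/(cm)\to1$. Arbitrarily small moves of the times affect neither this assumption nor the conclusion, so we may take $0<t_1<\dots<t_n<1$. Both terms on the right of (6.9) are $o(m)$. For fixed $\eta\in(0,1)$ it follows that

$$\int_0^{2-\eta}\frac{\gamma(s)}s\,\mu(ds)+\int_{\tau>\eta}(1-\tau)\,dD=o(m).$$

On $[0,2]$ we have $\gamma(s)\le\gamma(-2)$ by (6.4). Also $\gamma(-2)\le Cm$ by (6.7) and (6.8), because $G(2,1)-G(2,\tau)\le C(1-\tau)$. Since $\mu([2-\eta,2])\le C\sqrt\eta$, identity (6.8) gives

$$D\big([0,2/(1-\eta^2)]\big)\ge(1-C\sqrt\eta-o(1))\,m.$$

Let $\eta\to0$ slowly. By (6.2), there is an index $j\ge(1-o(1))m$ with $\lambda_j\le2+o(1)$.

Interpolate the corresponding eigenvector linearly between the $t_i$. The resulting function $v$ solves $-v''=\lambda_jL\sum_iv(t_i)\delta_{t_i}$, and it has $j$ zeros by Sturm's oscillation theorem. These bound $K=j-1$ adjacent open intervals $I_k$, whose midpoints we call $y_k$.

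Represent $v$ on $I_k$ through the Dirichlet Green function of that interval, and evaluate it where $|v|$ is largest. For each source point, the Green function is maximal on the diagonal. Hence

$$1\le\lambda_jL\sum_{t_i\in I_k}\frac{|I_k|}4\Big(1-\frac{4(t_i-y_k)^2}{|I_k|^2}\Big). \tag{6.10}$$

Define the nonnegative numbers

$$p_k=m|I_k|,\qquad d_k=\frac mn\sum_{t_i\in I_k}\frac{4(t_i-y_k)^2}{|I_k|^2},\qquad q_k=\frac mn\,\#\{i:t_i\in I_k\}-d_k.$$

Since $nL=2m^2$, (6.10) says that $\sqrt{p_kq_k}\ge r:=\sqrt{2/\lambda_j}$. Moreover, $\sum_k(p_k+q_k+d_k)\le2m$. Therefore

$$\sum_k\Big\{(\sqrt{p_k}-\sqrt{q_k})^2+2(\sqrt{p_kq_k}-r)+d_k\Big\}\le2m-2Kr.$$

Every term on the left is nonnegative, while $K/m$ and $r$ are at least $1-o(1)$. So $K/m\to1$, $r\to1$, and the sum is $o(m)$. Outside a set of $o(m)$ indices we thus have $p_k\to1$, $q_k\to1$ and $d_k\to0$ uniformly. The first part of (2.4) follows from $m(y_{k+1}-y_k)=(p_k+p_{k+1})/2$, and the second from Chebyshev's inequality.

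**Sufficiency.** Fix $P$ and split the indices into runs of length $P$. In all but $o(m)$ runs, every index satisfies (2.4). In each such run keep exactly $\lceil(1-\eta_n)n/m\rceil$ observations within $\eta_n/m$ of each centre. Returns within different runs are independent, and discarding data cannot increase the information. So $F$ is at least the sum of the values of $F$ for these runs.

Let a run contain $n'$ observations, with counting function $M(t)$. Since $(A^{-1})_{ij}=i\wedge j-ij/n'$, its value of $F$ is $\|\mathcal K(I+\mathcal K)^{-1}\|_{HS}^2$, where $\mathcal K$ is the integral operator with kernel

$$L\{M(s\wedge t)-M(s)M(t)/n'\}.$$

Translate time to the first centre and rescale it by $m$. The kernel then converges in $L^2$, uniformly over runs, to that of $P$ exact bursts with $\nu=1/\sqrt3$. By the resolvent identity, $\mathcal K\mapsto\mathcal K(I+\mathcal K)^{-1}$ is Lipschitz in Hilbert–Schmidt norm on positive operators. Thus (2.1) gives

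$$\liminf_n\frac Fm\ge\frac1P\sum_{j=1}^{P-1}\big(2-\cos(\pi j/P)\big)^{-2}.$$

The right side tends to $c$ as $P\to\infty$. ∎

### 6.4 Proof of Theorem 3 and Remark 2

Stable convergence is preserved by an equivalent change of measure on $\mathcal F$. By Girsanov's theorem we may therefore take $b=0$. Let $\mathbb E_i$ denote expectation given $\mathcal F_{T_i}$ and the noise of the first $i$ blocks.

Uniformly in $i$, we have $\delta_i\asymp k_i^{-1}\asymp n^{-1/2}$ and $m_i\asymp\sqrt n/B$, and $\widehat\nu_i$ stays in a compact subset of $(0,1)$. The entries of $\mathsf W=(w_{j-l}(\widehat\nu_i))_{j,l\le m_i}$ therefore decay away from the diagonal at a uniform exponential rate.

**Step 1: freezing the volatility.** On block $i$ write $Y=x+e$, where $x$ holds the efficient returns and $e$ has conditional covariance $a_0^2A/k_i$. Let $x^0$ be the vector of Brownian increments multiplied by $\sigma_{T_{i-1}}$. Put

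$$\zeta_i=n^{1/4}\big\{(x^0+e)^\top\mathsf W(x^0+e)-\sigma_{T_{i-1}}^2/B-\operatorname{tr}(\mathsf WA)\,a_0^2/k_i\big\}.$$

Then $\mathbb E_{i-1}\zeta_i=0$ and $K_i-\int_{T_{i-1}}^{T_i}\sigma_t^2dt=n^{-1/4}\zeta_i+R_i$. Writing $\int_j$ for the integral over the $j$th gap between bursts,

$$\begin{aligned}R_i={}&\sum_j\Big\{x_j^2-(x_j^0)^2-\int_j(\sigma_t^2-\sigma_{T_{i-1}}^2)dt+2\sum_{l<j}w_{j-l}(x_jx_l-x_j^0x_l^0)\Big\}\\&+2(x-x^0)^\top\mathsf We-\operatorname{tr}(\mathsf WA)(s_i^2-a_0^2)/k_i.\end{aligned}$$

All three parts have conditional mean zero. Let $\eta_j^4=\delta_i\,\mathbb E_{i-1}\int_j(\sigma_t-\sigma_{T_{i-1}})^4dt$. By the Burkholder–Davis–Gundy inequality, $x_j-x_j^0$ has conditional $L^4$ norm at most $C\eta_j$.

The braces are martingale differences in $j$, with conditional $L^2$ norms at most $C\sqrt{\delta_i}\sum_lw_{j-l}\eta_l$. The second part has conditional variance at most $C\delta_i\sum_j\eta_j^2$. Finally, $s_i^2$ has conditional variance at most $C/(m_ik_i)$. Hence

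$$\mathbb E_{i-1}R_i^2\le C\delta_i\sum_j\eta_j^2+Cm_ik_i^{-3}. \tag{6.11}$$

By orthogonality across blocks, the Cauchy–Schwarz inequality and bounded convergence,

$$\sqrt n\,\mathbb E\Big(\sum_iR_i\Big)^2\le C\Big(\mathbb E\sum_i\int_{T_{i-1}}^{T_i}(\sigma_t-\sigma_{T_{i-1}})^4dt\Big)^{1/2}+Cn^{-1/2}\to0.$$

**Step 2: moments and pilots.** Conditionally on the past, $n^{-1/4}\zeta_i$ is a centred quadratic form in $2m_i+1$ independent standardized variables, namely the Brownian increments and the noise averages. These have bounded eighth moments and fourth cumulants $O(1/k_i)$. The matrix of the form has operator norm $O(n^{-1/2})$.

By Whittle (1960), the fourth moment of such a form is at most a constant times the fourth power of the Hilbert–Schmidt norm of its matrix. Therefore

$$\mathbb E_{i-1}\zeta_i^4\le CB^{-2}. \tag{6.12}$$

With $\Omega_i=\sigma_{T_{i-1}}^2\delta_iI+a_0^2A/k_i$, the variance of the form is $2\operatorname{tr}[(\mathsf W\Omega_i)^2]+O(m_i/(nk_i))$. Both matrices are Toeplitz with exponentially decaying entries. The trace is thus $m_i$ times the mean of the squared product of their symbols, up to $O(1/n)$. Uniformly in $i$, we obtain $B\,\mathbb E_{i-1}\zeta_i^2=v_i+o(1)$, where

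$$v_i=\frac{\widehat\theta_i}{\pi f(\widehat\nu_i)^2}\int_0^{2\pi}S_{\widehat\nu_i}(\omega)^{-4}\Big\{\sigma_{T_{i-1}}^2+\frac{2a_0^2\widehat\alpha_i}{\widehat\theta_i^2}(1-\cos\omega)\Big\}^2d\omega.$$

By (6.11) and (6.12),

$$\mathbb E\Big(BK_i-B\int_{T_{i-1}}^{T_i}\sigma_t^2dt\Big)^2\le CB/\sqrt n\to0.$$

Fix $t>0$ and choose $i$ with $t\in(T_{i-1},T_i]$. Then $\widehat\xi_i\to\xi_{t-}$ in probability and $\sigma_{T_{i-1}}\to\sigma_{t-}$. Bounded convergence gives

$$\sum_i\mathbb E_{i-1}\zeta_i^2\overset{\mathbb P}\to\mathcal V:=\int_0^1\frac{2\theta_t\sigma_t^4}{f(\nu_t)}\,dt=8a_0\int_0^1\frac{\alpha_t^{1/2}\sigma_t^3}{\phi(\nu_t)}\,dt.$$

The last equality uses $\theta_t\sigma_t\sqrt{1-\nu_t^2}=2a_0\nu_t\sqrt{\alpha_t}$. Block $i$ contains $(1+o(1))\,n/(B\widehat\alpha_i)$ observations, so the same argument gives the limit of $N_n(t)/n$.

**Step 3: stable convergence.** We follow the method of Jacod (1997). Let $M$ be a square-integrable $(\mathcal F_t)$-martingale with block increments $\Delta_iM$. We first show that

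$$\sum_i\mathbb E\big|\mathbb E_{i-1}(\zeta_i\Delta_iM)\big|\to0. \tag{6.13}$$

Averaging out the noise of block $i$ turns $\zeta_i$ into a centred quadratic form in Brownian increments. If $M$ is orthogonal to $W$, every term in (6.13) therefore vanishes. If $M=\int h\,dW$ with $h$ bounded and elementary, the terms vanish by symmetry, except on a bounded number of blocks whose contribution tends to zero. The sum is always at most $C\|M_1\|_2$. Density and the Kunita–Watanabe decomposition then give (6.13) in general.

Fix $u\in\mathbb R$, and let $\chi_j=\mathbb E_{j-1}e^{iu\zeta_j}$ and $U_j=\prod_{l\le j}e^{iu\zeta_l}/\chi_l$. By Step 2, $U$ is a uniformly bounded martingale for large $n$, and $\prod_j\chi_j\to e^{-u^2\mathcal V/2}$ in probability. Moreover,

$$\mathbb E(M_1U_B)-\mathbb EM_1=\sum_j\mathbb E\Big[U_{j-1}\chi_j^{-1}\,\mathbb E_{j-1}\big\{(e^{iu\zeta_j}-1)\Delta_jM\big\}\Big].$$

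The part linear in $\zeta_j$ tends to zero by (6.13). The remainder is at most $C(\sum_j\mathbb E\zeta_j^4)^{1/2}\|M_1\|_2$, which also tends to zero. Taking $M_1=\Gamma e^{-u^2\mathcal V/2}$ with $\Gamma$ bounded and $\mathcal F$-measurable, we get

$$\mathbb E\big(\Gamma e^{iu\sum_j\zeta_j}\big)\to\mathbb E\big(\Gamma e^{-u^2\mathcal V/2}\big).$$

Together with Step 1 and the limit of $N_n/n$, this proves Theorem 3.

For Remark 2, the moves change each price by $O(1/n)$ in conditional $L^4$. They therefore change $s_i^2$ by $O(1/n)$ and $K_i$ by $O(m_in^{-5/4})$ in conditional $L^2$. The resulting errors in the pilots and in $\tilde K$ are $O(n^{-3/4})$ in $L^2$, which is negligible in every step above. ∎

### 6.5 Proof of Corollary 4

In (i), $\nu_t=\widehat\nu_i=1/\sqrt3$. Part (ii) is Hölder's inequality

$$\int\sigma^2\le\Big(\int\alpha^{-1}\Big)^{1/3}\Big(\int\alpha^{1/2}\sigma^3\Big)^{2/3},$$

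with equality for $\alpha=\sigma^{-2}$. For (iii), we have $\phi(\nu)^2-1=\nu^2(1-\nu^2-\nu^4)$. This is positive when $0<\nu^2<(\sqrt5-1)/2$, which is the stated condition on $\theta$. ∎

### 6.6 Proof of Theorem 5

Partition $[0,1]$ into finitely many intervals $J$, and set

$$\Sigma_J=\int_J\sigma_t^2dt,\qquad \Lambda_J=\int_J\alpha_t^{-1}dt,\qquad \mathcal S=\sum_J\Sigma_J^{3/2}\Lambda_J^{-1/2}.$$

Let $g=g_J=(\Sigma_J/\Lambda_J)^{1/2}$ on $J$. Consider the squared volatilities $\sigma_t^2\exp(un^{-1/4}g_t)$ for $|u|\le R$. Refine the blocks so that each lies in one $J$, and let $n_J$ count the observations in the blocks of $J$. We also reveal the auxiliary variable and all the $X_{T_i}$, which can only help the statistician. Assume first that $N_n\le Cn$ surely.

**Step 1: information in one block.** Let the $i$th batch contain $n_i$ observations. Given the past, the successive differences of $X_{T_{i-1}}$, these observations and $X_{T_i}$ form a nondegenerate centred Gaussian vector. Its covariance is $\tilde V_u+a_0^2\tilde A$, where $\tilde V_u$ is diagonal and proportional to $\exp(un^{-1/4}g_J)$. The conditional Fisher information about $u$ is

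$$\tfrac12n^{-1/2}g_J^2\sum_j\beta_j(u)^2,$$

where $\beta_j(u)\in[0,1]$ are the eigenvalues of $\tilde V_u$ relative to the covariance.

If $n_i\ge2$, deleting the first and last coordinates leaves a pair of matrices of the form covered by (6.1). Cauchy interlacing then gives

$$\sum_j\beta_j(u)^2\le2+(1+o(1))\,\frac c{a_0}\Big(\frac{n_i}2\int_{T_{i-1}}^{T_i}\sigma_t^2dt\Big)^{1/2}, \tag{6.14}$$

uniformly in $i$ and $|u|\le R$. This is trivial if $n_i\le1$.

The sampling rule contributes no factor depending on $u$ to the likelihood, and the conditional scores are martingale differences. Sum (6.14) over blocks, using the Cauchy–Schwarz inequality within each $J$ and $B=o(\sqrt n)$. The total information satisfies

$$I_n(u)\le\frac1{3\sqrt6\,a_0}\sum_Jg_J^2\,\Sigma_J^{1/2}\,\mathbb E_{n,ug}\sqrt{n_J/n}+o(1). \tag{6.15}$$

**Step 2: the counts under local alternatives.** The conditional Kullback–Leibler divergence of a block under $u$ from its law under $0$ is

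$$\frac12\sum_j\{z_j-\log(1+z_j)\},\qquad z_j=(e^{un^{-1/4}g_J}-1)\beta_j(0).$$

This is at most $Cn^{-1/2}\sum_j\beta_j(0)^2$. By (6.14), the total divergence is bounded uniformly in $n$ and $|u|\le R$. The entropy inequality gives

$$\mathbb P_{n,ug}(E)\le\frac{C}{\log(1/\mathbb P_{n,0}(E))} \tag{6.16}$$

for every observable event $E$. Thus $n_J/n\to\Lambda_J$ in probability, uniformly in $|u|\le R$. It follows from (6.15) that

$$\limsup_n\sup_{|u|\le R}I_n(u)\le\frac{\mathcal S}{3\sqrt6\,a_0}.$$

**Step 3: the risk bound.** The derivative of $u\mapsto n^{1/4}\psi_n(ug)$ converges uniformly to $\sum_Jg_J\Sigma_J=\mathcal S$. Project $\widehat\psi_n$ on the range of $\psi_n(ug)$, $|u|\le R$. For a sufficiently large fixed $M$, the normalized squared error of the projected estimator is at most the truncated loss of the original one.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for a target $\Psi(u)$, under a prior density $p$, from below by

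$$\Big(\int\Psi'p\Big)^2\Big/\Big(\int I_n\,p+\int p'^2/p\Big).$$

With $p(u)=R^{-1}\cos^2(\pi u/(2R))$ on $[-R,R]$, the lower limit of the maximal truncated risk is at least

$$\frac{\mathcal S^2}{\mathcal S/(3\sqrt6\,a_0)+\pi^2/R^2}.$$

To remove the assumption $N_n\le Cn$, fix $C>\int_0^1\alpha_t^{-1}dt$ and stop sampling before any batch that would take the count above $Cn$. The stopped scheme is block-predictable. The probability of stopping tends to zero under $u=0$, and hence uniformly in $|u|\le R$ by (6.16) for that scheme. The two schemes agree unless stopping occurs, and the loss is bounded, so the bound carries over.

The factor $R$ can be absorbed into the step function in the statement. Let $R\to\infty$, and then refine the intervals $J$ dyadically. By Lebesgue's differentiation theorem, $\mathcal S\to\int_0^1\alpha_t^{1/2}\sigma_t^3dt$. This proves the inequality.

For equality, take any step function $g$ and any sequence $|u_n|\le1$. The corresponding volatilities converge uniformly to $\sigma$. Every estimate in Section 6.4 holds along this sequence, and the pilots have the same limits. Hence $n^{1/4}(\tilde K-\psi_n(u_ng))$ is asymptotically centred normal with variance $3\sqrt6\,a_0\int_0^1\alpha_t^{1/2}\sigma_t^3dt$. The limit of each truncated risk is at most this variance. ∎
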